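\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdist}{\mathrel{\overset{\mathrm{d}}{=}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\uu}{\langle u\rangle}

\title{Exact Simulation of Diffusions under H\"ormander's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

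\begin{document}
\maketitle

\begin{abstract}
We give an algorithm, in the real-number model, that samples exactly from the fixed-time law of a stochastic differential equation with possibly degenerate noise.
The coefficients must be of class $C^s$, $s\ge3$, and satisfy the parabolic H\"ormander condition everywhere with brackets of weight at most $s$, with known local bounds.
The expected running time is finite if these bounds are uniform, and more generally if the solution does not explode and the bounds have a sufficiently high moment along it.
Each step is a stochastic Taylor step with a single correction, and evaluates the coefficients and their derivatives at no more than two points.
As corollaries, Brownian iterated integrals up to any fixed order can be generated exactly, and for periodic, time-independent, real-analytic coefficients, H\"ormander's condition is necessary and sufficient for exact simulation, at all starting points and times, by methods that tolerate small smooth perturbations.
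\end{abstract}

\section{Introduction}
\label{sec:intro}

Many distributions of practical interest are specified by a stochastic differential equation
\begin{equation}
\mathrm{d}X_t=b(t,X_t)\dd t+\sum_{i=1}^m\sigma_i(t,X_t)\circ\mathrm{d}W^i_t,\qquad X_0=x\in\R^d,
\label{eq:sde}
\end{equation}
written here in Stratonovich form.
One would like to generate $X_T$ with no discretization error, from finitely many uniform random variables and finitely many evaluations of the coefficients.

Beskos and Roberts \cite{BR} did this in one dimension by rejection on path space.
Blanchet and Zhang \cite{BZ} gave the first method for general multivariate equations; it assumes uniform ellipticity, and its running time has infinite mean.
More recently, Blanchet, Jin and Liu \cite{BJL} have treated multivariate diffusions and their bridges, and Chen, Chewi, Rakhlin and Zhang \cite{CCRZ} the underdamped Langevin equation, which a change of measure reduces to a Gaussian process.
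We know of no exact method, at any cost, for general equations in which the noise reaches some directions only through Lie brackets.
Such equations arise for kinetic models, chains of oscillators, and time integrals of diffusions.

The difficulty is visible in the example $\mathrm{d}X^1=\mathrm{d}W$, $\mathrm{d}X^2=b(X^1)\dd t$, $X_0=0$, where $b$ is smooth and periodic and $b',b''$ have no common zero.
The support of $X^2_T$ is $[T\min b,\,T\max b]$.
An exact method must reach all of this interval and never leave it, although finitely many values of $b$ do not in general determine its endpoints.
In particular, the local lower bounds on the density used in \cite{BZ} are false here.
Nor can $b$ be removed by Girsanov's theorem.

We work in the usual model of random variate generation \cite{Dev86,Dev96}.
Real arithmetic, comparisons, elementary functions, memory access and uniform draws have unit cost, and a program may store finitely many constants.
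Evaluating a coefficient, or one of its derivatives, at a point also has unit cost.

To state the hypothesis, regard $V_0=(1,b)$ and $V_i=(0,\sigma_i)$ as vector fields on space-time $\R^{1+d}$, so that $(t,X_t)$ has generator $L=V_0+\frac12\sum_{i\geq1}V_i^2$.
The \textit{weight} $\|w\|$ of a word $w=i_1\cdots i_j$ in the letters $0,\dots,m$ is its length plus its number of zeros.
Put $V_{[w]}=[V_{i_1},[V_{i_2},\dots,V_{i_j}]\cdots]$.
Fix $s\ge3$, and let $\cI$ be the set of nonempty words of weight at most $s$, other than the word $0$.
For $w\in\cI$ the time component of $V_{[w]}$ vanishes, and we regard it as a vector in $\R^d$.
We assume the following quantitative form of the parabolic H\"ormander condition:
\begin{itemize}
\item[(H)] The $V_i$ are of class $C^s$, and the algorithm can evaluate a Borel function $M:\R^{1+d}\to[1,\infty)$ with the following property. For every $\xi$, the partial derivatives of order $0,\dots,s$ of the components of the $V_i$ are bounded by $M(\xi)$ on the unit ball about $\xi$, and
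\[
\sum_{w\in\cI}\bigl(V_{[w]}(\xi)\cdot\lambda\bigr)^2\ge\frac{|\lambda|^2}{M(\xi)},\qquad\lambda\in\R^d.
\]
\end{itemize}
A bracket of weight $s$ can involve $s-1$ derivatives, so (H) asks for only one more, whatever the dimension.

Below we construct an exact generator for $X_T$ under (H).
Its expected running time is finite when $M$ is constant, and more generally under non-explosion and a moment condition on $M$ (Theorem~\ref{thm:main}).
The starting point is Greaves's $\operatorname{Beta}(a,1-a)$ generator \cite{G1}, which repairs an inexact proposal by one mixture step whose weight is found by differentiation.
We repair a stochastic Taylor step in the same spirit, and obtain the weight by applying the Fokker--Planck operator to a trimmed density.
Section~\ref{sec:limits} shows that a loop is unavoidable, and in what sense H\"ormander's condition is necessary.
The program contains constants that do not depend on the coefficients.
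We prove that they exist but do not compute them, and we make no claim of practical efficiency.

Several ingredients are borrowed.
The mixture is realized by the acceptance-complement method of Kronmal and Peterson \cite{KP}, which also underlies the recent one-liners in \cite{Dev26,G2}.
Lemma~\ref{lem:lift} is a version of the lifting theorem of Rothschild and Stein \cite{RS}, close to Goodman's \cite{Goo}.
Truncated fundamental solutions drive the walks on spheres and ellipsoids for nondegenerate operators \cite{ENS}, and parametrix expansions give unbiased estimators with signed weights \cite{BK}.
The new point is a truncation for which the correction stays nonnegative under H\"ormander's condition alone (Lemma~\ref{lem:weight}).

\section{The Diffusion Generator}
\label{sec:generator}

We write $\uu=(1+|u|^2)^{1/2}$.
The letter $C$ denotes constants depending only on $d,m,s$ and, in bounds on running time, on a moment order $p$.

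\paragraph{Iterated integrals.}
Let $\TT$ be the algebra with basis $e_w$, $\|w\|\le s$, in which words are multiplied by concatenation and words of weight above $s$ are set to zero.
The empty word is the unit.
Let $\delta_\rho e_w=\rho^{\|w\|}e_w$, and define commutators $e_{[w]}$ in the same way as $V_{[w]}$.
Their span $\nn=\operatorname{span}\{e_{[w]}:w\in\cI\}$ is an ideal of the nilpotent Lie algebra $\R e_0\oplus\nn$.
Choose a basis of $\nn$ among the $e_{[w]}$, with weights $d_1,\dots,d_D$, identify $\nn$ with $\R^D$, and set
\[
Q=d_1+\dots+d_D,\qquad n=Q+2.
\]
Since $e_1,[e_0,e_1]\in\nn$, we have $n\ge6$.

With $W^0_t=t$, the solution of $\mathrm{d}S=\sum_{i\ge0}Se_i\circ\mathrm{d}W^i$, $S_0=1$, has the iterated Stratonovich integrals of weight at most $s$ as its coordinates.
It stays in the group of elements $\exp(te_0)\exp(z)$, $z\in\nn$, so
\[
S_t=\exp(te_0)\exp(Z_t),\qquad Z_t\eqdist\delta_{\sqrt t}Z_1.
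\]
Let $\gamma$ be the smooth density of $Z_1$ (see Lemma~\ref{lem:roots}), and let $v=\gamma^{1/n}$.
These functions depend only on $m$ and $s$.

In the coordinates $(t,z)$, the left-invariant field $g\mapsto ge_{[w]}$, $w\in\cI$, is a divergence-free polynomial vector field $B_w$ in $z$ alone.
The field $g\mapsto ge_0$ is $\partial_t-[e_0,z]\cdot\nabla_z$.
After the substitution $z=\delta_{\sqrt t}u$ they become, respectively,
\begin{equation}
t^{-\|w\|/2}B_w\quad\text{and}\quad\partial_t+t^{-1}B_0,
\qquad\text{where}\quad B_0=-[e_0,u]\cdot\nabla_u-\tfrac12\sum_jd_ju_j\partial_{u_j}.
\label{eq:fields}
\end{equation}
Note that $\operatorname{div}B_0=-Q/2$.
Put $\cG=B_0+\frac12\sum_{i=1}^mB_i^2$, and let a star denote the formal adjoint in $u$.
The process $\delta_{1/\sqrt t}Z_t$ has generator $t^{-1}\cG$ and has density $\gamma$ at all times $t>0$. Hence
\begin{equation}
\cG^*\gamma=0,\qquad\cG^*1=Q/2.
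\label{eq:stationary}
\end{equation}

\paragraph{The Taylor step.}
Let $\xi\in\R^{1+d}$ be the current point, with time coordinate $t_\xi\in[0,T)$.
Let $P:\TT\to\R^{1+d}$ be the linear map with $P(1)=\xi$ and $P(e_{i_1\cdots i_j})=(V_{i_1}\cdots V_{i_j}\mathrm{id})(\xi)$, and set
\[
\Pi(t,u)=P\bigl(\delta_{\sqrt t}\,g(u)\bigr),\qquad g(u)=\exp(e_0)\exp(u).
\]
Thus $\Pi(t,Z_1)$ is the usual stochastic Taylor step of length $t$ from $\xi$, and its time coordinate is $t_\xi+t$.
Its failure to follow the vector fields is measured by
\[
E_0=tV_0(\Pi)-(t\partial_t+B_0)\Pi,\qquad E_i=\sqrt t\,V_i(\Pi)-B_i\Pi\quad(1\le i\le m).
\]
These vectors have zero time component, as do the vectors $t^{-\|w\|/2}B_w\Pi$, $w\in\cI$.
Let $A$ be the $d\times|\cI|$ matrix with the latter as columns, and define vector fields and an operator in $u$ by
\begin{equation}
R_i=\sum_{w\in\cI}\bigl(A^{\top}(AA^{\top})^{-1}E_i\bigr)_w\,t^{-\|w\|/2}B_w,
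\qquad
\cG_t=B_0+R_0+\frac12\sum_{i=1}^m(B_i+R_i)^2.
\label{eq:R}
\end{equation}

\paragraph{The correction.}
Lemmas~\ref{lem:lift} and \ref{lem:weight} will fix positive constants $\kappa,C_1,c_0$ depending only on $d,m,s$. Set
\[
\Lambda=(2M(\xi))^\kappa,\qquad K=C_1\Lambda,\qquad h=(c_0/K)^2,\qquad\theta=\min(h,\,T-t_\xi),
\]
and let $\Omega=\{(t,u):t>0,\ \Lambda\sqrt t\,\uu^\kappa<1\}$.
We trim $\gamma$ by lowering its $n$th root:
\begin{equation}
F(t,u)=\bigl(v(u)-K\sqrt t\,\bigr)_+^n.
\label{eq:F}
\end{equation}
Let $\omega(u)=\prod_j\frac{1}{\pi(1+u_j^2)}$ be the density of $D$ independent Cauchy variables, and define
\begin{equation}
k=t^{-1}\cG_t^*F-\partial_tF\ \text{ on }\Omega,\qquad k=0\ \text{ off }\Omega,
\qquad
\alpha(t,u)=\frac{2\sqrt{\theta t}\;k(t,u)}{\omega(u)}.
\label{eq:alpha}
\end{equation}
The generator repeats one mixture step with weight $\alpha$ until it reaches time $T$:

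\begin{algorithm}[H]
\caption{Generator for $X_T$ under (H)}
\label{alg:main}
\begin{algorithmic}[1]
\State $\xi\gets(0,x)$
\While{$t_\xi<T$}
\State form $K$, $\theta$ and $\Pi$ at $\xi$
\State $U_0,\dots,U_{D+1}\overset{\mathrm{i.i.d.}}{\sim}\operatorname{Unif}(0,1)$
\State $\tau\gets\theta U_0^2$, \quad $u\gets\bigl(\tan(\pi(U_j-\tfrac12))\bigr)_{j=1}^D$
\If{$U_{D+1}<\alpha(\tau,u)$}
\State $\xi\gets\Pi(\tau,u)$ \Comment{correction step}
\Else
\State draw $u'$ with density proportional to $F(\theta,\cdot)$
\State $\xi\gets\Pi(\theta,u')$ \Comment{full step}
\EndIf
\EndWhile
\State \textbf{return} the space component $\widehat X$ of $\xi$
\end{algorithmic}
\end{algorithm}

A step uses $M(\xi)$, the derivatives of the $V_i$ up to order $s-1$ at $\xi$, and their derivatives up to order two at $\Pi(\tau,u)$.
Both points have time coordinate in $[0,T)$.
The function $\gamma$ is not available in closed form in general.
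Appendix~\ref{sec:appendix} shows how to carry out the comparison with $\alpha$ and the draw of $u'$ exactly, with no further evaluations of the coefficients.

\begin{theorem}
\label{thm:main}
Fix $d,m\ge1$, $s\ge3$ and $p\ge1$.
Suppose that \textup{(H)} holds, that the solution of \eqref{eq:sde} does not explode on $[0,T]$, and that
\[
I=\E\int_0^TM^*(t,X_t)^{2\kappa}\dd t<\infty,\qquad\text{where}\quad M^*(\xi')=\sup_{|\xi-\xi'|<1}M(\xi).
\]
Then Algorithm~\ref{alg:main} halts almost surely and
\[
\widehat X\eqdist X_T.
\]
The number $N$ of steps and the total number of operations both have expectation at most $C(1+I)$.

If \textup{(H)} holds with constant $M$, the other two assumptions are automatic.
In that case $N$ has an exponential tail, and the number of operations has $L^p$ norm at most $C(1+TM^{2\kappa})$.
\end{theorem}

The main task is to show that $\alpha$ is a probability.
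This needs one fact about $\gamma$ and one about the fields $R_i$.

\begin{lemma}
\label{lem:roots}
The vector $Z_1$ has a smooth density $\gamma$, and $\gamma^a$ is a Schwartz function for every $0<a\le1$.
\end{lemma}

\begin{proof}
We use Malliavin's form of H\"ormander's theorem \cite{Hai}.
Consider a time-homogeneous equation that satisfies the parabolic H\"ormander condition, with smooth coefficients whose derivatives grow at most polynomially.
If the solution, its Jacobian and the inverse Jacobian have all moments, uniformly on bounded time intervals, then the solution at time $1$ is smooth in Malliavin's sense and its inverse Malliavin matrix has all moments.

This applies to $Z$.
Its coefficients are polynomials, and their brackets $B_w$ span $\R^D$ everywhere.
The solution from $z_0$ is $\log\bigl(\exp(e^{-t\operatorname{ad}e_0}z_0)\exp(Z_t)\bigr)$, so the solution, its Jacobian and the inverse Jacobian are polynomials in iterated integrals.
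By integration by parts \cite[Section 2.1]{Nua}, $Z_1$ then has a smooth density, and for each multi-index $\beta$ there is a variable $H_\beta$ with all moments such that $\E\,\partial^\beta f(Z_1)=\E f(Z_1)H_\beta$ for $f\in C_c^\infty$.
It follows that
\[
\partial^\beta\gamma=\gamma\,\ell_\beta\quad\text{a.e.},\qquad\ell_\beta(u)=(-1)^{|\beta|}\E[H_\beta\mid Z_1=u].
\]
Both $\ell_\beta$ and $\uu$ lie in $L^q(\gamma\dd u)$ for every $q<\infty$.

For $\eta>0$, the function $f_\eta=(\gamma+\eta)^a-\eta^a$ is smooth and lies between $0$ and $\gamma^a$.
Each of its derivatives of positive order is a fixed linear combination of terms
\[
(\gamma+\eta)^{a-j}\prod_{i=1}^j\partial^{\beta_i}\gamma,\qquad j\ge1,
\]
and such a term is bounded a.e.\ by $\gamma^a\prod_i|\ell_{\beta_i}|$.
By H\"older's inequality, $\uu^q\partial^\beta f_\eta$ is therefore bounded in $L^{1/a}(\mathrm{d}u)$, uniformly in $\eta$, for every $q$ and $\beta$.
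By Sobolev embedding the $f_\eta$ form a bounded subset of the Schwartz space.
Their pointwise limit $\gamma^a$ as $\eta\to0$ is thus a Schwartz function.
\end{proof}

Since $|\nabla v|^2/v=4|\nabla\sqrt v|^2$ where $v>0$, the lemma gives, for every $q$,
\begin{equation}
\sup_{\{v>0\}}\ \uu^q\Bigl(v+|\nabla v|+|\nabla^2v|+\frac{|\nabla v|^2}{v}\Bigr)<\infty.
\label{eq:decay}
\end{equation}

\begin{lemma}
\label{lem:lift}
Assume \textup{(H)}. There is $\kappa=\kappa(d,m,s)$ such that the following hold on $\Omega$.
We have $|\Pi-\xi|<1$, the matrix $AA^\top$ is invertible, and the $R_i$ and their $u$-derivatives of order at most two are continuous and bounded by $\Lambda\sqrt t\,\uu^\kappa$.
Moreover, for $f\in C^{1,2}$,
\begin{equation}
(\partial_t+t^{-1}\cG_t)(f\circ\Pi)=(Lf)\circ\Pi.
\label{eq:intertwine}
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\sqrt t\le1$, $M=M(\xi)$ and $g=g(u)=\sum_wg_we_w$.
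In this proof, $O(\rho^j)$ denotes a function which, together with its $u$-derivatives of order at most two, is bounded by $\rho^j(2M)^c\uu^c$.
Here $c$ depends on $d,m,s$ but not on $\kappa$.

Since $P$ is linear, its derivative along the left-invariant field generated by $a$, at a group element $g'$, is $P(g'a)$.
By \eqref{eq:fields}, the columns of $A$ are therefore
\[
P\bigl((\delta_\rho g)e_{[w]}\bigr)=V_{[w]}(\xi)+O(\rho).
\]
Also $\Pi=\xi+O(\rho)$.
For large $\kappa$, it follows from (H) that $|\Pi-\xi|<1$ and $AA^\top\ge(2M)^{-1}\mathrm{Id}$ on $\Omega$.
Hence $A^\top(AA^\top)^{-1}=O(1)$ there.
In the same way,
\[
E_i=\rho^{\|i\|}\Bigl(V_i(\Pi)-P\bigl((\delta_\rho g)e_i\bigr)\Bigr),\qquad0\le i\le m.
\]

We claim that $E_i=O(\rho^{s+1})$.
Let $\widetilde V_i$ be the Taylor polynomial of $V_i$ at $\xi$ of degree $s-1$.
Replacing the $V_i$ by the $\widetilde V_i$ does not change $P$.
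By Taylor's theorem and the chain rule, it changes $V_i(\Pi)$ by $O(\rho^s)$.
It suffices, then, to prove the claim for the $\widetilde V_i$.

Write $\widetilde V_w=\widetilde V_{i_1}\cdots\widetilde V_{i_j}$.
The assignment $e_w\mapsto\rho^{\|w\|}\widetilde V_w$ defines an action of the algebra $\TT$ on the ring of polynomials on $\R^{1+d}$ with coefficients in $\R[\rho]/(\rho^{s+1})$.
Elements of $\R e_0\oplus\nn$ act as nilpotent derivations, so $g=\exp(e_0)\exp(u)$ acts as a ring automorphism.
Following it by evaluation at $\xi$ gives a ring homomorphism that sends the coordinate functions to the coordinates of $\Pi$.
Consequently, for every polynomial $q$,
\[
q(\Pi)\equiv\sum_{\|w\|\le s}\rho^{\|w\|}g_w\,(\widetilde V_wq)(\xi)\pmod{\rho^{s+1}}.
\]
Take for $q$ the components of $\widetilde V_i$.
The terms with $\|w\|\le s-\|i\|$ add up to $P((\delta_\rho g)e_i)$.
Thus $\widetilde V_i(\Pi)-P((\delta_\rho g)e_i)$ is a polynomial in $(\rho,u)$ divisible by $\rho^{s+1-\|i\|}$.
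Its degree is at most $C$ and its coefficients are at most $(2M)^C$, which proves the claim.

Every $w\in\cI$ has weight at most $s$, so \eqref{eq:R} gives $R_i=O(\rho)$.
Increasing $\kappa$, which only shrinks $\Omega$, yields the stated bound.
Finally, $R_i\Pi=E_i$ by construction. That is,
\[
(t\partial_t+B_0+R_0)\Pi=tV_0(\Pi),\qquad(B_i+R_i)\Pi=\sqrt t\,V_i(\Pi)\quad(i\geq1),
\]
and \eqref{eq:intertwine} follows from the chain rule.
\end{proof}

\begin{lemma}
\label{lem:weight}
Assume \textup{(H)}. There are $C_1,c_0>0$, depending only on $d,m,s$, such that $\{(t,u):t>0,\ v(u)\ge K\sqrt t\}\subset\Omega$ and, for $0<t\le\theta$,
\[
0\le\alpha(t,u)\le\min\bigl(1,Cv(u)\bigr),\qquad\int F(t,u)\dd u\ge\frac12.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=K\sqrt t$ and $y=(v-\varepsilon)_+$.
If $v(u)\ge\varepsilon$, then $\Lambda\sqrt t\,\uu^\kappa\le v(u)\uu^\kappa/C_1$.
By \eqref{eq:decay} this is less than $1$ for large $C_1$, which proves the inclusion.
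Where $v\le\varepsilon$ we have $k=0$, so assume $v>\varepsilon$.

Write $\cG_t^*=\cH_t+c_t$ and $\cG^*=\cH+Q/2$, where $\cH_t$ and $\cH$ have no term of order zero.
Set
\[
J_t=\frac12\sum_{i=1}^m\bigl((B_i+R_i)v\bigr)^2,\qquad J=\frac12\sum_{i=1}^m(B_iv)^2.
\]
By the chain rule and $t\partial_t\varepsilon=\varepsilon/2$,
\[
tk=ny^{n-1}\cH_tv+n(n-1)y^{n-2}J_t+c_ty^n+\frac n2\varepsilon y^{n-1}.
\]
The chain rule applied to $\cG^*(v^n)=0$, which is \eqref{eq:stationary}, gives
\[
0=n\cH v+n(n-1)\frac Jv+\frac Q2v.
\]
Multiply the second identity by $y^{n-1}$ and subtract it from the first.
Using $v=y+\varepsilon$ and $(n-Q)/2=1$, we obtain
\begin{equation}
tk=(\varepsilon+\Delta)\,y^{n-1}+n(n-1)\,\varepsilon\,y^{n-2}\,\frac{J_t}{v},
\label{eq:key}
\end{equation}
where
\[
\Delta=n(\cH_t-\cH)v+n(n-1)\frac{J_t-J}{v}+\Bigl(c_t-\frac Q2\Bigr)y.
\]

The last term of \eqref{eq:key} is nonnegative because $J_t$ is a sum of squares.
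By Lemma~\ref{lem:lift}, the coefficients of $\cG_t^*-\cG^*$ are bounded on $\Omega$ by $C\Lambda\sqrt t\,\uu^C$.
(Terms quadratic in the $R_i$ obey this bound too, since $\Lambda\sqrt t\,\uu^\kappa<1$.)
Likewise $|J_t-J|\le C\Lambda\sqrt t\,\uu^C|\nabla v|^2$ and $J_t\le C\uu^C|\nabla v|^2$.
By \eqref{eq:decay},
\[
|\Delta|\le C\Lambda\sqrt t,\qquad J_t/v\le C,
\]
with $C$ independent of $C_1$.
Choose $C_1\ge C$, so that $|\Delta|\le\varepsilon$.
Since $y\le v$, $v$ is bounded and $n\ge4$, equation \eqref{eq:key} gives $0\le tk\le C\varepsilon v^2$.
As $v/\omega$ is bounded,
\begin{equation}
0\le\alpha=\frac{2K\sqrt\theta}{\omega}\cdot\frac{tk}{\varepsilon}\le Cc_0\,v.
\label{eq:alphabound}
\end{equation}
For small $c_0$ this is at most $1$.
Finally, $\int F(t,u)\dd u\ge\int(v-c_0)_+^n\dd u$, which tends to $\int\gamma=1$ as $c_0\to0$.
\end{proof}

The next lemma shows that one step satisfies Dynkin's formula exactly.
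Let $\mu_\xi$ be the image under $\Pi$ of the measure $F(t,u)\dd t\dd u$ on $(0,\theta)\times\R^D$.
By Lemmas~\ref{lem:lift} and \ref{lem:weight}, it is carried by the open unit ball about $\xi$, and its mass lies in $[\theta/2,\theta]$.

\begin{lemma}
\label{lem:step}
Assume \textup{(H)}, and let $\xi'$ be the result of one step from $\xi$.
The step is a full step with probability at least $\frac12$, and for $f\in C^{1,2}([0,T]\times\R^d)$,
\[
\E f(\xi')=f(\xi)+\int Lf\dd\mu_\xi.
\]
\end{lemma}

\begin{proof}
For $t$ in a compact subinterval of $(0,\theta]$, the function $F$ is $C^2$ and is supported in a compact subset of $\Omega$.
Integrating by parts in $u$, and using \eqref{eq:alpha} and \eqref{eq:intertwine},
\[
\frac{\mathrm{d}}{\mathrm{d}t}\int f(\Pi)F\dd u=\int(Lf)(\Pi)\,F\dd u-\int f(\Pi)\,k\dd u.
\]
As $t\to0$ we have $F\uparrow\gamma$ and $\Pi\to\xi$, while $f(\Pi)$ stays bounded on the support of $F$.
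So $\int f(\Pi)F\dd u\to f(\xi)$, and integration over $(0,\theta)$ gives
\begin{equation}
\int f(\Pi(\theta,u))F(\theta,u)\dd u+\int_0^\theta\!\!\int f(\Pi)\,k\dd u\dd t=f(\xi)+\int Lf\dd\mu_\xi.
\label{eq:dynkin}
\end{equation}

The proposal $(\tau,u)$ has density $\omega(u)/(2\sqrt{\theta t})$.
Since $0\le\alpha\le1$, correction steps contribute exactly the double integral in \eqref{eq:dynkin} to $\E f(\xi')$.
Taking $f=1$ in \eqref{eq:dynkin} shows that the remaining probability is $\int F(\theta,u)\dd u\ge\frac12$.
This is the normalizing constant of the law of $u'$, so full steps contribute the first integral.
\end{proof}

The last lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}
\label{lem:cost}
Assume \textup{(H)} and fix $p\ge1$.
A step of Algorithm~\ref{alg:main} can be carried out exactly so that, given $\xi$, its number of operations has $L^p$ norm at most $C$.
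\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi_0,\xi_1,\dots$ be the successive points, and let $\varphi\in C_c^\infty(\R^d)$ and $\psi\in C_c^\infty(\R^{1+d})$ be nonnegative.
For $r>|x|$, multiply $b$ and the $\sigma_i$ by a smooth compactly supported function equal to $1$ on $\{|\xi|\le r+2\}$.
Call the resulting diffusion $X^r$ and its generator $L^r$.
Since $s\ge3$, its It\^o coefficients are $C^2$ with compact support.
For such coefficients the backward equation holds classically, with no ellipticity assumption \cite[Section 2.9]{Kry}: the function
\[
f(t,x')=\E\Bigl[\varphi(X_T^r)+\int_t^T\psi(t',X^r_{t'})\dd t'\Bigm|X^r_t=x'\Bigr]
\]
is bounded, belongs to $C^{1,2}([0,T]\times\R^d)$, and satisfies $L^rf=-\psi$.

Let $\nu$ be the smaller of $N$ and the first $j$ with $|\xi_j|>r$.
For $j<\nu$ we have $L=L^r$ on the unit ball about $\xi_j$.
By Lemma~\ref{lem:step},
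\[
f(\xi_{j\wedge\nu})+\sum_{i<j\wedge\nu}\int\psi\dd\mu_{\xi_i}
\]
is a nonnegative martingale, and Fatou's lemma gives
\[
\E\bigl[\varphi(\widehat X);\,\nu=N<\infty\bigr]+\E\sum_{i<\nu}\int\psi\dd\mu_{\xi_i}\le f(0,x).
\]
Let $r\to\infty$.
Then $\nu\uparrow N$, and by non-explosion $X^r=X$ on $[0,T]$ with probability tending to one.
Hence
\begin{equation}
\E\bigl[\varphi(\widehat X);\,N<\infty\bigr]+\E\sum_{i<N}\int\psi\dd\mu_{\xi_i}\le\E\varphi(X_T)+\E\int_0^T\psi(t,X_t)\dd t.
\label{eq:compare}
\end{equation}
By monotone convergence this holds for every lower semicontinuous $\psi\ge0$.

First take $\varphi=0$ and $\psi=(C_1/c_0)^2(2M^*)^{2\kappa}$.
This $\psi$ is lower semicontinuous, because $\{M^*>a\}$ is a union of open balls.
On the open unit ball about any $\xi$ it is at least $1/h$, where $h$ is the step length at $\xi$.
Each step with $\theta=h$ therefore contributes at least $\frac12$ to the sum in \eqref{eq:compare}, and the expected number of such steps is at most $CI$.
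Each step with $\theta=T-t_\xi$ ends the run with conditional probability at least $\frac12$, so the expected number of these is at most $2$.
Thus $\E N\le2+CI$, and the algorithm halts almost surely.
Lemma~\ref{lem:cost} gives the bound on the expected number of operations.

Next take $\psi=0$.
Then $\E\varphi(\widehat X)\le\E\varphi(X_T)$ for all nonnegative $\varphi\in C_c^\infty$.
Both laws are probability measures, so they are equal.

Finally, let $M$ be constant.
The It\^o coefficients are then bounded, so there is no explosion, and $I=TM^{2\kappa}$.
The run ends after at most $\lceil T/h\rceil$ full steps, so
\[
\mathbb{P}(N>j)\le\mathbb{P}\bigl(\operatorname{Binomial}(j,\tfrac12)<\lceil T/h\rceil\bigr).
\]
This is an exponential tail.
By Lemma~\ref{lem:cost} and Minkowski's inequality, the number of operations has $L^p$ norm at most $C\sum_{j\ge0}\mathbb{P}(N>j)^{1/p}\le C\lceil T/h\rceil$.
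\end{proof}

\begin{remark}[Origin of the correction]
In \cite{G1} the target is a mixture of uniform laws, and differentiating the mixture determines the weight.
Here the mass missing from $F$ is a mixture of copies of the diffusion, restarted at intermediate points.
Applying the Fokker--Planck operator determines the mixing density $k$, so only its sign has to be arranged.
For a general exponent $n$ in \eqref{eq:F}, the term $\varepsilon y^{n-1}$ in \eqref{eq:key} has coefficient $(n-Q)/2$.
This is why we lower a high root of $\gamma$, and why Lemma~\ref{lem:roots} is needed.
The argument uses no lower bound on $\gamma$ and no description of its support.
\end{remark}

\section{Further Constructions}
\label{sec:further}

\paragraph{Several times.}
Restarting Algorithm~\ref{alg:main} at given times $t_1<\dots<t_q\le T$ and using the Markov property, we obtain an exact sample of $(X_{t_1},\dots,X_{t_q})$.
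Under the assumptions of Theorem~\ref{thm:main}, the expected cost is at most $C(q+I)$.

\paragraph{Polynomial growth.}
Suppose that (H) holds with $M$ of polynomial growth, that $X$ does not explode, and that $\sup_{t\le T}\E|X_t|^q<\infty$ for all $q$.
Then $I<\infty$, whatever the value of $\kappa$.
An example is the kinetic equation
\[
\mathrm{d}X^1=X^2\dd t,\qquad\mathrm{d}X^2=a(X)\dd t+\sigma(X)\circ\mathrm{d}W,\qquad X^1,X^2\in\R^m,
\]
where $\sigma$ and $\sigma^{-1}$ are bounded and $a,\sigma$ have bounded continuous derivatives of orders one to three, all with known bounds.
The fields $V_i$ and $[V_i,V_0]$ form a block triangular matrix whose inverse grows at most linearly.
So (H) holds with $s=3$ and $M$ quadratic.
The It\^o coefficients are Lipschitz, which gives the moment bounds.

\paragraph{Iterated integrals.}
The procedure for $u'$ in Appendix~\ref{sec:appendix} also works with $F(\theta,\cdot)$ replaced by $\gamma$, and then returns an exact copy of $Z_1$.
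For fixed $m$, $s$ and $p$, all iterated Stratonovich integrals of weight at most $s$ can thus be generated jointly and exactly, with a running time in $L^p$.
This includes the full matrix of L\'evy areas in every dimension.
The single area for $m=2$ was treated by Gaines and Lyons \cite{GL}.

\section{Necessary Conditions}
\label{sec:limits}

In this section an algorithm learns about the coefficients only by evaluating them, with any number of derivatives, at points of $[0,T)\times\R^d$.
Its other computations are unrestricted.
We first show that no one-liner can replace the loop in Algorithm~\ref{alg:main}.
The proof is the polynomial method for decision trees \cite{NS}.

\begin{proposition}
No algorithm that uses a bounded number of evaluation points is exact for all equations with $d=m=1$ that satisfy \textup{(H)} with $M=1$.
\end{proposition}

\begin{proof}
Suppose that $q$ points suffice.
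Take $x=0$, $\sigma_1=1$ and $b(t)=\sum_{j=0}^qa_jb_j(t)$ with $a_j\in\{0,1\}$.
Here the $b_j$ are smooth bumps with disjoint supports in $(0,T)$ and a common integral $\beta\in(0,1)$, small enough that (H) holds with $M=1$.
Each evaluation point reveals at most one $a_j$.
For fixed internal randomness, $e^{\mathrm{i}\widehat X}$ is therefore a multilinear polynomial of degree at most $q$ in the $a_j$, and so is its expectation.
But
\[
\E e^{\mathrm{i}X_T}=e^{-T/2}\prod_{j=0}^q\bigl(1+a_j(e^{\mathrm{i}\beta}-1)\bigr)
\]
has degree $q+1$.
\end{proof}

Call an algorithm \textit{robust} for $(b,\sigma,x,T)$ if, for some $r$, it halts almost surely and is exact for all smooth coefficients, possibly time-dependent, that are close enough to $(b,\sigma)$ in the uniform $C^r$ norm.

\begin{proposition}
\label{prop:density}
Let $b$ and the $\sigma_i$ be smooth and bounded, with all derivatives bounded.
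If a robust algorithm exists, then $X_T$ has a density.
\end{proposition}

\begin{proof}
Let $q(\eta)$ be the probability that the algorithm, run on $(b,\sigma)$, makes an evaluation at a time in $(T-\eta,T)$.
It makes finitely many evaluations, so $q(\eta)\to0$ as $\eta\to0$.
Fix $\eta<T$ and $\chi\in C_c^\infty((T-\eta,\infty))$ with $\chi(T)=1$.
For $a\in\R^d$, the process $X_t+\chi(t)a$ solves the equation with coefficients
\[
b(t,\cdot-\chi(t)a)+\chi'(t)a,\qquad\sigma_i(t,\cdot-\chi(t)a).
\]
For small $|a|$ the algorithm is exact for these coefficients as well.
They agree with the original ones up to time $T-\eta$, so two runs with the same randomness differ with probability at most $q(\eta)$.
Hence the law of $X_T+a$ tends to that of $X_T$ in total variation as $a\to0$.
The law of $X_T$ is then the limit in total variation of its mollifications, and is absolutely continuous.
\end{proof}

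\begin{corollary}
Let $b$ and the $\sigma_i$ be real-analytic, $\mathbb{Z}^d$-periodic and independent of time. The following are equivalent:
\begin{enumerate}
\item The brackets $V_{[w]}$, $w\ne0$, of all weights span $\R^d$ at every point.
\item For all $x$ and $T>0$ there is a robust algorithm with finite expected running time.
\item For all $x$ and $T>0$ there is a robust algorithm.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume 1.
By compactness, (H) holds for some $s$ and some constant $M$.
After $M$ is doubled, it also holds for all perturbations that are small in $C^s$.
Theorem~\ref{thm:main} gives 2, which implies 3.

Now suppose that the brackets span a space of dimension $d'<d$ at $x$.
Nagano's theorem \cite{Nag} states that a Lie algebra of real-analytic vector fields has an integral manifold through every point.
So all the $V_i$ are tangent to a submanifold of dimension $d'+1$ through $(0,x)$, and $(t,X_t)$ stays on it up to a positive stopping time.
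Since $V_0$ has time component $1$, the time slices of this submanifold have dimension $d'$.
For small $T$, the law of $X_T$ therefore charges a Lebesgue null set, and 3 fails by Proposition~\ref{prop:density}.
\end{proof}

\section{An Explicit Check}
\label{sec:check}

We have run no simulations, but the formulas can be checked by hand when $m=1$ and $s=3$.
Then $\nn$ has basis $e_1,[e_0,e_1]$, so $Q=4$ and $n=6$.
The vector $Z_1=(W_1,-\int_0^1W_t\dd t)$ is Gaussian, with
\[
\gamma(u)=\frac{\sqrt3}{\pi}e^{-a/2},\qquad a=4u_1^2+12u_1u_2+12u_2^2.
\]
For every equation of this type, $\alpha$ is thus an elementary function of $\tau$, $u$ and the evaluated derivatives.

For $\mathrm{d}X^1=\mathrm{d}W$, $\mathrm{d}X^2=X^1\dd t$, all the $R_i$ vanish and \eqref{eq:key} reads
\[
tk=\varepsilon y^5+\tfrac53\,\varepsilon y^4v\,(2u_1+3u_2)^2.
\]
Lebesgue measure in $u$ projects to a multiple of Lebesgue measure in $a$, and the conditional mean of $(2u_1+3u_2)^2$ given $a$ is $a/2$.
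Since $\mathrm{d}v/\mathrm{d}a=-v/12$, integration by parts gives $\int y^5\dd a=\frac5{12}\int ay^4v\dd a$.
Therefore
\[
\int k\dd u=\frac{3\varepsilon}{t}\int y^5\dd u=-\frac{\mathrm{d}}{\mathrm{d}t}\int F\dd u.
\]
The correction restores mass at the same rate as the trimming removes it, in agreement with \eqref{eq:dynkin}.

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Evaluating the Density of the Iterated Integrals}

We approximate $\gamma$ by a cubature formula, in the spirit of Lyons and Victoir \cite{LV}.
With rational nodes the cubature tree recombines, so its size is a polynomial whose degree does not depend on the order of the formula.

\begin{lemma}
\label{lem:gamma}
Fix $m$, $s$ and $\eta>0$.
There is a deterministic procedure which, given $u\in\R^D$ and $\lambda\in(0,1)$, computes $\partial^\beta\gamma(u)$ for $|\beta|\le2$ to within $\lambda$, using at most $C_\eta\lambda^{-\eta}$ operations.
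\end{lemma}

\begin{proof}
Fix an integer $q\ge1$. Constants in this proof may depend on $q$.

There is a random vector $\zeta\in\R^D$, taking finitely many rational values, with the same moments as $Z_1$ up to degree $q$.
Otherwise the moment vector of $Z_1$ could be separated from the convex hull of the moment vectors of rational points.
This would give a nonzero polynomial that is nonnegative everywhere and has nonpositive mean at $Z_1$, which is impossible because $Z_1$ has a density.

Let $S^{(j)}\in\TT$ be the product of $j$ independent copies of $g(\zeta)$, and write $S^{(\ell)}=\exp(\ell e_0)\exp(\widetilde Z_\ell)$.
Choose an integer $r$ such that the coefficient of $e_w$ in $g(\zeta)$ always lies in $r^{-\|w\|}\mathbb{Z}$.
This property is preserved by products.
For $j\le\ell$, the coordinates of $S^{(j)}$ are also bounded by $C\ell^s$, so $S^{(j)}$ takes at most $C\ell^{s\dim\TT}$ values.
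Successive convolutions therefore give the law of $\widetilde Z_\ell$ in $C\ell^a$ operations, where $a$ does not depend on $q$.

Next, every $L^{p'}$ norm of $S^{(j)}_w$, $j\le\ell$, is at most $C_{p'}\ell^{\|w\|/2}$.
To see this, use induction on $\|w\|$ in
\[
S^{(j+1)}_w-S^{(j)}_w=\sum_{w=w'w'',\ w''\ne\emptyset}S^{(j)}_{w'}\,g(\zeta_{j+1})_{w''}.
\]
The terms with $\|w''\|=1$ are martingale differences, and by Burkholder's inequality their sum over $j$ has norm at most $C_{p'}\ell^{1/2}\ell^{(\|w\|-1)/2}$.
The other terms sum to at most $C_{p'}\ell\cdot\ell^{(\|w\|-2)/2}$ in norm.
The same argument applies with $Z_1$ in place of $\zeta$, in which case the product of $\ell$ factors has the law of $S_\ell$.

Now let $\Phi$ have bounded derivatives up to order $q+1$, and replace the $\ell$ copies of $\zeta$ by copies of $Z_1$, one at a time.
After dilation by $\ell^{-1/2}$, the endpoint is a polynomial in $1/\ell$, in the dilated variable being replaced, and in the dilated products before and after it.
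These two products are independent of that variable and have bounded moments.
Expand to degree $q$ in the dilated variable, whose size is of order $\ell^{-1/2}$.
The Taylor polynomials have equal expectations, and the remainders have expectation at most $C\ell^{-(q+1)/2}\|\Phi\|_{C^{q+1}}$ in absolute value.
Summing over the replacements,
\[
\bigl|\E\Phi(\delta_{1/\sqrt\ell}\widetilde Z_\ell)-\E\Phi(Z_1)\bigr|\le C\ell^{(1-q)/2}\|\Phi\|_{C^{q+1}}.
\]

Let $\chi$ be a compactly supported, piecewise polynomial $C^{q+3}$ function on $\R^D$, with integral one and vanishing moments of degrees $1,\dots,q$.
Put $\chi_\ell(z)=\ell^{D/4}\chi(\ell^{1/4}z)$ and $\Phi(z)=(\partial^\beta\chi_\ell)(u-z)$.
Since $\gamma$ has bounded derivatives,
\[
|\E\Phi(Z_1)-\partial^\beta\gamma(u)|\le C\ell^{-(q+1)/4},\qquad\|\Phi\|_{C^{q+1}}\le C\ell^{(D+q+3)/4}.
\]
The finite sum $\E\Phi(\delta_{1/\sqrt\ell}\widetilde Z_\ell)$ thus approximates $\partial^\beta\gamma(u)$ to within $C\ell^{(D+5-q)/4}$, at cost $C\ell^a$.
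It remains to take $q\ge D+5+4a/\eta$.
\end{proof}

\subsection{Cost of One Step}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
If $(\tau,u)\notin\Omega$, then $\alpha=0$.
Otherwise the coefficients of $\cG_\tau^*$ at $u$ are rational functions of $\sqrt\tau$, $u$ and the evaluated derivatives of the $V_i$.
They are computed exactly in $C$ operations.
Only $\gamma$ and its first two derivatives need to be approximated.

To compute $\alpha$ to within $2^{-j}$, use the bound $\alpha\le C\gamma^{1/n}$, with $C\geq1$, and put $\lambda=(2^{-j}/C)^n$.
Compute $\gamma(u)$ to within $\lambda/4$.
If the result is at most $3\lambda/4$, then $\alpha\le2^{-j}$ and we return $0$.
Otherwise $\gamma(u)\ge\lambda/2$, and hence $\uu\le C/\lambda$.
Equations \eqref{eq:key} and \eqref{eq:alphabound} express $\alpha$ as an elementary function of $(\gamma,\nabla\gamma,\nabla^2\gamma)(u)$.
In this expression $K\sqrt\theta\le c_0$, and the coefficients in $\Delta/\varepsilon$ and $J_\tau$ are bounded by $C\uu^C$, whatever the values of $M(\xi)$ and $\tau$.
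Within distance $\lambda/4$ of the true arguments, the function therefore has Lipschitz constant at most $C\lambda^{-C}$.
By Lemma~\ref{lem:gamma}, accuracy $2^{-j}$ costs at most $C_\eta2^{C\eta j}$ operations, where $C$ does not depend on $\eta$.
Choose $\eta$ so that this is at most $C2^{j/(2p)}$.

As in the series method \cite[Section IV.5]{Dev86}, try $j=1,2,\dots$ until $U_{D+1}$ differs from the approximation by more than $2^{-j}$.
This decides the comparison correctly.
Stage $j+1$ is reached only if $|U_{D+1}-\alpha|\le2^{1-j}$, which has probability at most $2^{2-j}$.
The cost of the comparison thus has $L^p$ norm at most $C\sum_j2^{j/(2p)}2^{-j/p}\le C$.

Finally, draw $u'$ by rejection from $\omega$, with acceptance probability $F(\theta,\cdot)/(C_2\omega)$, where $C_2\ge\sup\gamma/\omega$ is fixed.
This probability is again at most $Cv$, and the comparison is decided in the same way.
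By Lemma~\ref{lem:weight}, each trial succeeds with probability at least $1/(2C_2)$.
The event that a trial takes place is independent of that trial's cost.
By Minkowski's inequality, the total cost has $L^p$ norm at most $C\sum_{j\ge0}(1-\frac1{2C_2})^{j/p}\le C$.
\end{proof}

\end{document}
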